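# A short proof of the mean-square error expansion for kernel estimators of a normalized Poisson intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded Poisson intensity, divided by its integral, is estimated at an interior point of a fixed interval with a compactly supported kernel. Under local smoothness conditions, we give a short proof of the bias, variance and mean-square error expansions studied by Kitaeva, Kolupaev, Stepanova and Zhukovskiy as the intensity is scaled to infinity. The bandwidth may be any prescribed sequence with $h_n\to0$ and $nh_n\to\infty$, or a power $N^r$, $-1<r<0$, of the observed number of points. One argument covers both cases, without order statistics, double integrals or splitting of the Poisson series.

## 1. Introduction and statement of the problem

Non-homogeneous Poisson processes describe arrivals whose rate changes with time, such as equipment failures or purchases of a perishable product. Often only the shape of the rate is wanted. It can then be estimated by the kernel method of Rosenblatt [1] and Parzen [2], applied to a sample of random size. An early study of such samples is [3].

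In [4] Kitaeva, Kolupaev, Stepanova and Zhukovskiy give the convergence rates of the bias, variance and mean-square error of this estimator. They sum the joint densities of one and of two ordered arrival times, evaluate a double integral, and split a Poisson series into three ranges to find its inverse moments of real order.

A shorter route is known when the bandwidth is non-random. Given their number $N$, the points form an independent sample. This approach goes back at least to Cucala [5]. The closest proof known to us is that of Borrajo, González-Manteiga and Martínez-Miranda [6, Theorem 3.1], who treat second-order kernels and express the variance through $E\{N^{-1};N\ge1\}$. Conditioning is also mentioned in the conclusion of [4], as an explanation of the result. In [7] van Lieshout treats an estimator that is not divided by $N$.

When the bandwidth depends on $N$, as in the calculations of [4], conditioning leaves two further tasks. Nonlinear functions of $N$, including the Taylor remainders, must be averaged, and the fluctuation of the conditional mean must be bounded. Expansions of Poisson averages are available in [8, 9]; the proof in [9] again uses three ranges, together with exponential tail bounds and central moments. Here both tasks are settled by the elementary comparison (2) below, and no expansion of this kind is needed.

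Let $\lambda\ge0$ be a bounded measurable function on $[0,T]$ with $\Lambda=\int_0^T\lambda(x)\,dx>0$. Put $f=\lambda/\Lambda$ on $[0,T]$ and $f=0$ elsewhere, and let $M=\sup f$. In the $n$-th trial we observe the points $t_1,\dots,t_N$ of a Poisson process with intensity $n\lambda$. Thus

$$p_k=P(N=k)=e^{-m}\frac{m^k}{k!},\qquad m=n\Lambda .$$

The estimator of $f(t)$ at a fixed $t\in(0,T)$ is

$$S_n=\frac1{NH}\sum_{i=1}^N K\left(\frac{t-t_i}{H}\right),\tag{1}$$

with $S_n=0$ for $N=0$. The kernel $K$ is integrable, vanishes outside $[-T,T]$ and has integral 1. It may be unbounded and may change sign.

In [4] the bandwidth $H$ appears both as $h_n$ and as $h_N$, with $h_k=k^r$ in the results on the variance and the mean-square error. We cover both forms, and attach to each a non-random scale $h$.

**(A)** $H=h=h_n$, where $(h_n)$ is any positive sequence with $h_n\to0$ and $nh_n\to\infty$.

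**(B)** $H=N^r$ and $h=m^r$, where $-1<r<0$. More generally, $H=\eta(N)$ and $h=\eta(m)$, where $\eta$ is a positive function on $(0,\infty)$ with $\eta(x)\downarrow0$ and $x\eta(x)\uparrow\infty$.

Section 2 contains the whole proof. Section 3 deals with the bias when $H=h_N$ and the sequence is arbitrary, where the statement itself has to be adjusted.

## 2. The convergence rates of the bias, variance and mean-square error

Assume (A) or (B). Then $h\to0$ and $mh\to\infty$ as $n\to\infty$. On the event $N\ge1$, the bandwidth $H$ is at most a constant $h^*$ independent of $n$, and

$$\frac Hh\quad\text{lies between}\quad 1\quad\text{and}\quad\frac mN, \tag{2}$$

endpoints included. In case (A) this is trivial. In case (B), $N\le m$ gives $H\ge h$ and $NH\le mh$, while $N\ge m$ reverses both inequalities.

We use the following textbook property [10, Section 2.4]: given $N=k\ge1$, the points, taken in random order, are independent with density $f$. It expresses the fact that independent Poisson counts are multinomial given their sum. For $s>0$ denote

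$$\mu(s)=\int K(u)f(t-su)\,du,\qquad v(s)=\int K^2(u)f(t-su)\,du-s\mu^2(s),$$

where $v$ is used only if $\int K^2<\infty$. If $X$ has density $f$, then $s^{-1}K((t-X)/s)$ has mean $\mu(s)$ and variance $v(s)/s$. Hence, for $N\ge1$,

$$E\{S_n\mid N\}=\mu(H),\qquad \operatorname{Var}\{S_n\mid N\}=\frac{v(H)}{NH}.\tag{3}$$

Both functions are bounded: $|\mu|\le M\int|K|$ and $0\le v\le M\int K^2$.

Write $E_+$ for the expectation restricted to the event $N\ge1$, and denote

$$T_j=\int u^jK(u)\,du,\qquad b(S_n)=E\{S_n\}-f(t).$$

**Lemma.** *Let $g$ be a bounded function on $(0,\infty)$ with a limit $c$ at zero. Let the random variable $Q=Q_n$ lie between $1$ and $m/N$ whenever $N\ge1$. Then $E_+\{Q^dg(H)\}\to c$ for every positive integer $d$.*

**Proof.** Put $Z=Q^dg(H)$ for $N\ge1$ and $Z=0$ otherwise. Since $E(N/m-1)^2=1/m$, we have $N/m\to1$ in probability. Therefore $Q\to1$, $H\to0$ by (2), and $Z\to c$, all in probability. Convergence of the means follows once $E\{Z^2\}$ is bounded, since $Z$ is then uniformly integrable.

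For integers $k,j\ge1$, the inequalities $k+i\le(i+1)k$ give

$$\left(\frac mk\right)^jp_k=\frac{(k+1)\cdots(k+j)}{k^j}\,p_{k+j}\le(j+1)!\,p_{k+j}.\tag{4}$$

Sum over $k$ with $j=2d$ and use $Q^{2d}\le1+(m/N)^{2d}$. This yields $E\{Z^2\}\le\bigl(1+(2d+1)!\bigr)\sup g^2$. ∎

The comparison of inverse powers with inverse factorials in (4) is a classical device; compare [11].

**Theorem 1 (rate of the bias).** *Assume (A) or (B), and let $\nu\ge1$. Suppose that $T_j=0$ for $1\le j<\nu$ and that the bounded function $\lambda$ has a $\nu$-th derivative at $t$. Then*

$$b(S_n)=\beta h^\nu+o(h^\nu),\qquad \beta=\frac{(-1)^\nu T_\nu\lambda^{(\nu)}(t)}{\nu!\,\Lambda}.$$

If $K$ is symmetric and $T_\nu\ne0$, as in [4], then $\nu$ is even and the sign factor disappears.

**Proof.** Taylor's formula with Peano's remainder gives, as $s\to0$,

$$f(t-su)=\sum_{j=0}^{\nu}\frac{f^{(j)}(t)}{j!}(-su)^j+o(s^\nu)$$

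uniformly in $|u|\le T$. Integrating against $K$, we see that $B(s)=(\mu(s)-f(t))/s^\nu$ tends to $\beta$. Thus $B$ is bounded near zero, and it is bounded elsewhere because $\mu$ is. By (3),

$$\frac{b(S_n)}{h^\nu}=E_+\left\{\left(\frac Hh\right)^\nu B(H)\right\}-f(t)\,\frac{m^\nu e^{-m}}{(mh)^\nu}.$$

The first term tends to $\beta$ by the lemma with $Q=H/h$, and the second tends to zero. ∎

**Theorem 2 (rate of the variance).** *Assume (A) or (B). Suppose that $\int K^2<\infty$ and that the bounded function $\lambda$ is Lipschitz in a neighbourhood of $t$, as it is when continuously differentiable at $t$. Then*

$$\operatorname{Var}\{S_n\}=\frac{\lambda(t)}{\Lambda^2nh}\int K^2(u)\,du+o\left(\frac1{nh}\right).$$

**Proof.** We start from

$$\operatorname{Var}\{S_n\}=E\bigl\{\operatorname{Var}\{S_n\mid N\}\bigr\}+\operatorname{Var}\bigl\{E\{S_n\mid N\}\bigr\}.\tag{5}$$

Continuity of $f$ at $t$ gives $v(s)\to f(t)\int K^2$ as $s\to0$. By (2), the ratio $Q=(m/N)/(H/h)$ also lies between $1$ and $m/N$. So (3) and the lemma give

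$$mh\,E\bigl\{\operatorname{Var}\{S_n\mid N\}\bigr\}=E_+\{Q\,v(H)\}\to f(t)\int K^2(u)\,du .$$

This is the stated leading term.

For the second term in (5), choose $\delta>0$ such that $f$ is Lipschitz on $[t-2\delta,t+2\delta]$. For some $L$, we have $|f(x)-f(y)|\le L|x-y|$ for all real $x$ and all $y$ with $|y-t|\le\delta$. Indeed, the local constant works if $|x-y|\le\delta$, and $M/\delta$ works otherwise. Once $hT\le\delta$, it follows for $N\ge1$ that

$$|\mu(H)-\mu(h)|\le L\,|H-h|\int|uK(u)|\,du .$$

Using (2) again,

$$|H-h|=H\left|1-\frac hH\right|\le h^*\left|1-\frac Nm\right| .$$

Hence $|E\{S_n\mid N\}-\mu(h)|\le C|1-N/m|$ with a constant $C$ independent of $n$. Taking $C\ge\sup|\mu|$ makes this true for $N=0$ as well. A variance is at most the mean square deviation from any constant, so

$$\operatorname{Var}\bigl\{E\{S_n\mid N\}\bigr\}\le C^2E\left(1-\frac Nm\right)^2=\frac{C^2}m=o\left(\frac1{nh}\right).\tag{6}$$

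Substitution into (5) finishes the proof. ∎

Under the conditions of both theorems, adding the variance and the squared bias gives

$$\operatorname{MSE}(S_n)=\frac{\lambda(t)}{\Lambda^2nh}\int K^2(u)\,du+\left(\frac{T_\nu\lambda^{(\nu)}(t)}{\nu!\,\Lambda}\right)^2h^{2\nu}+o\left(\frac1{nh}+h^{2\nu}\right).\tag{7}$$

Here $h=h_n$ for a prescribed bandwidth, and $h=\Lambda^rn^r$ for $H=N^r$.

## 3. Examples

The expansions in [4] are written in terms of $h_n$, and the bias theorem there assumes only $h_k\downarrow0$ and $kh_k\to\infty$. For $H=h_n$ this is case (A). Two examples show what must be changed in the statement for $H=h_N$.

Take $T=2$, $t=1$, the Epanechnikov kernel $K(u)=\frac34(1-u^2)$ on $[-1,1]$, and $\lambda(x)=\frac38\Lambda\,(1+(x-1)^2)$. Then $\nu=2$, $\beta=3/40$ and $\mu(s)=3/8+\beta s^2$ for $s\le1$. If all $h_k\le1$, we have exactly

$$b(S_n)=\beta E_+\{h_N^2\}-\tfrac38e^{-m}.$$

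**Example 1.** For $h_k=k^r$, Theorem 1 gives $b(S_n)/h_n^2\to\beta\Lambda^{2r}$. Replacing $h$ by $h_n$ therefore preserves the rate, but changes the coefficient unless $\Lambda=1$.

**Example 2.** Let $\Lambda=1$ and $h_k=2^{-j-1}(1+1/k)$ for $4^j\le k<4^{j+1}$, $j\ge0$. Then $h_k\downarrow0$ and $kh_k\ge\sqrt k/2$. Take $n=4^j\to\infty$. We have $h_N\ge2h_n$ when $1\le N<n$, and $h_N\ge h_n\,n/(n+1)$ when $n\le N<4n$. By the central limit theorem, both events have probability tending to $1/2$. Along these $n$,

$$\liminf\frac{b(S_n)}{h_n^2}\ge\frac52\,\beta .$$

Thus the formula $b(S_n)\sim\beta h_n^\nu$ can fail for $H=h_N$ with an irregular sequence, even if $\Lambda=1$.

The following form holds for $H=h_N$ and every positive sequence with $h_k\to0$ and $kh_k\to\infty$, with $K$ and $\lambda$ as in Theorem 1:

$$b(S_n)=(\beta+o(1))\,E_+\{h_N^\nu\}.\tag{8}$$

To prove it, fix $\varepsilon>0$ and choose $k_0$ such that $|B(h_k)-\beta|\le\varepsilon$ for $k>k_0$. Formula (3) does not depend on (A) or (B), and it gives

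$$\bigl|b(S_n)-\beta E_+\{h_N^\nu\}\bigr|\le\varepsilon E_+\{h_N^\nu\}+O\bigl(P(N\le k_0)\bigr).$$

The last term is $O(m^{k_0}e^{-m})$. Since $h_k\ge a/k$ for some $a>0$, we have $E_+\{h_N^\nu\}\ge(a/(2m))^\nu P(1\le N\le2m)$, and this probability tends to 1. The last term is therefore $o(E_+\{h_N^\nu\})$, and (8) follows.

## 4. Conclusion

Conditioning on $N$, the Taylor expansion and the factorial bound (4) are standard. The simplification comes from writing

$$\frac mN=\frac Hh\cdot\frac{mh}{NH}$$

and observing that both factors lie between $1$ and $m/N$. The first factor governs the bias and the second governs the variance. One crude moment bound therefore averages both leading terms together with their remainders.

The same comparison reduces the fluctuation of the conditional mean to the identity $\operatorname{Var}\{N\}=m$. In [4] only the limit of the cross terms in $E\{S_n^2\}$ is computed, whereas the variance expansion needs a rate for their cancellation against $(E\{S_n\})^2$. Relations (5) and (6) replace that step.

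For a prescribed bandwidth, the proof is a shortened form of the known conditioning argument. A bandwidth of type (B) is handled by the same lines, for every $-1<r<0$ and every kernel order. Neither symmetry of the kernel nor continuity of $\lambda^{(\nu)}$ is needed.

## References

[1] Rosenblatt M 1956 Remarks on some nonparametric estimates of a density function *Ann. Math. Stat.* **27** pp 832–7

[2] Parzen E 1962 On estimation of a probability density function and mode *Ann. Math. Stat.* **33** pp 1065–76

[3] Srivastava R C 1973 Estimation of probability density function based on random number of observations with applications *Int. Stat. Rev.* **41** pp 77–86

[4] Kitaeva A V, Kolupaev M V, Stepanova N V and Zhukovskiy O I *Convergence rate of mean-square error of kernel estimators of non-homogeneous Poisson process intensity function*

[5] Cucala L 2006 PhD thesis (Toulouse), as described in [6]

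[6] Borrajo M I, González-Manteiga W and Martínez-Miranda M D 2017 Bootstrapping kernel intensity estimation for nonhomogeneous point processes depending on spatial covariates *Preprint* arXiv:1703.03213

[7] van Lieshout M N M 2019 Infill asymptotics and bandwidth selection for kernel estimators of spatial intensity functions *Preprint* arXiv:1904.05095

[8] Žnidarič M 2009 Asymptotic expansion for inverse moments of binomial and Poisson distributions *Open Stat. Probab. J.* **1** pp 7–10

[9] Yu Y 2009 On an asymptotic series of Ramanujan *Preprint* arXiv:0904.1226

[10] Kingman J F C 1993 *Poisson Processes* (Oxford: Clarendon Press)

[11] Stephan F F 1945 The expected value and variance of the reciprocal and other negative powers of a positive Bernoullian variate *Ann. Math. Stat.* **16** pp 50–61
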